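\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=2.54cm]{geometry}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\HSIC}{\mathrm{HSIC}}
\newcommand{\cont}{\mathrm{cont}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\DeclareMathOperator*{\argmax}{argmax}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\sinc}{sinc}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\osc}{osc}

\begin{document}

\title{On the Total and Simultaneous Failure of\\
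Kernel Dependence Maximization for Feature Selection}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Features are often selected by maximizing the Hilbert-Schmidt Independence Criterion (HSIC)
between a subset of the features and the response. Liu and Ruan showed that each radial kernel
admits a distribution on which this rule overlooks a weak feature. We show that the rule can lose
essentially all of the signal, for all characteristic translation-invariant kernels at once. Given
any almost everywhere continuous feature density and any nonempty proper subset $A$ of the
features, we construct a single noiseless binary response for which every such kernel, at every
bandwidth, selects exactly $A$, although $A$ explains an arbitrarily small fraction of the variance.
In a second example, all radial kernels select exactly the complement of the Markov boundary.
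For arbitrary kernels we prove a dichotomy: either keeping all features is always optimal, or the
same total loss occurs. Finally, among feature densities supported on a box, we characterize those
for which some choice of kernels always recovers the Markov boundary. Gaussian densities
qualify, while certain densities arbitrarily close to uniform do not.
\end{abstract}

\section{Introduction}

Feature selection asks for a small set of coordinates of $X\in\R^p$ that carries the information
$X$ holds about a response $Y$. One widely used strategy scores each candidate set by a
nonparametric measure of dependence and keeps the best one. With the Hilbert-Schmidt
Independence Criterion (HSIC)~\cite{GBSS05} as the score, the population version of this
strategy~\cite{SSG07,SSG12} returns
\begin{equation}\label{eqn:discrete}
  S_*\in\argmax_{S\subseteq[p]}\ \HSIC(X_S;Y),\qquad [p]=\{1,\dots,p\}.
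\end{equation}

Liu and Ruan~\cite{LR24} proved that \eqref{eqn:discrete} can omit a relevant feature: for each
radial kernel they give a distribution with $\E[Y|X]\ne\E[Y|X_{S_*}]$. In their example the damage
is limited. The omitted feature is the weaker of two, and the selected one accounts for at least
half of $\Var(\E[Y|X])$. Moreover, on each of their distributions a Gaussian kernel with a large
enough bandwidth selects both features. One could therefore still hope that HSIC maximization
keeps most of the signal, or that a well chosen kernel keeps all of it.

We show that both hopes fail, and that they fail for essentially every continuous law of the
features. Given such a law, a nonempty set $A\subsetneq[p]$ and $\varepsilon>0$, we find one binary
response $Y=f(X)$ such that
\[
  S_*=A\ \text{ for every characteristic translation-invariant kernel,}
  \qquad \Var(\E[Y|X_A])\le\varepsilon^2\Var(Y).
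\]
Thus the full feature vector classifies without error, while the selected features are barely better
than a coin toss. We then allow arbitrary kernels, which may depend on the subset and on the law
of $X$, and determine when this additional freedom can repair the method.

\subsection{Problem Setup: Definitions, Notation and Assumptions}
\label{sec:setup}

A kernel $k$ is \emph{admissible} for a random vector $Z$ if
$k(z,z')=\sum_i\varphi_i(z)\varphi_i(z')$ for countably many real Borel functions $\varphi_i$, and
$\E[k(Z,Z)]<\infty$. Every continuous positive semidefinite kernel has such an expansion, given by
an orthonormal basis of its reproducing kernel Hilbert space.

\begin{definition}[HSIC~\cite{GBSS05}]
Let $k=\sum_i\varphi_i\otimes\varphi_i$ and $k_Y=\sum_l\psi_l\otimes\psi_l$ be admissible for $Z$ and
$Y$, and let $(Z',Y')$ be an independent copy of $(Z,Y)$. Then
\begin{equation}\label{eqn:HSIC}
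\begin{split}
  \HSIC(Z;Y)&=\E[k(Z,Z')k_Y(Y,Y')]+\E[k(Z,Z')]\,\E[k_Y(Y,Y')]\\
  &\qquad-2\E\big[\E[k(Z,Z')|Z']\,\E[k_Y(Y,Y')|Y']\big]
  \ =\ \sum_{i,l}\Cov\big(\varphi_i(Z),\psi_l(Y)\big)^2 .
\end{split}
\end{equation}
\end{definition}

Our first assumption concerns the features. It places no restriction on their dependence, and it
covers, for instance, every log-concave density.

\begin{assumption}\label{ass:design}
$X$ has a Borel density $\rho:\R^p\to[0,\infty)$ that is continuous at Lebesgue almost every point.
\end{assumption}

The other two assumptions concern the kernels. Let
$\Omega=\{\omega\in\R^p:\omega_j\neq0\text{ for all }j\}$.

\begin{assumption}\label{ass:kX}
$k_X(x,x')=\int e^{i\omega\cdot(x-x')}\Lambda(d\omega)$ for a finite symmetric nonnegative measure
$\Lambda$ on $\R^p$ with $\Lambda(\Omega)>0$.
\end{assumption}

By Bochner's theorem, every continuous translation-invariant kernel has a spectral measure
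$\Lambda$. If the kernel is characteristic, then $\Lambda$ has full
support~\cite[Theorem 9]{SGF10}, so Assumption~\ref{ass:kX} holds. We call a kernel \emph{radial} if
\begin{equation}\label{eqn:radial}
  k(x,x')=\int_{[0,\infty)} e^{-s\norm{x-x'}_2^2}\,\mu(ds)
\end{equation}
for a finite nonnegative measure $\mu$ with $\mu((0,\infty))>0$. This is the class studied
in~\cite{LR24}. Its spectral measures are mixtures of the laws $N(0,2sI)$, so it satisfies
Assumption~\ref{ass:kX}.

\begin{assumption}\label{ass:kY}
$k_Y$ is positive semidefinite, and $c_Y:=\frac14\big(k_Y(0,0)+k_Y(1,1)-2k_Y(0,1)\big)>0$.
\end{assumption}

This only says that $k_Y$ distinguishes the labels $0$ and $1$. It holds for both types of response
kernels in~\cite{LR24}. For $\phi_Y(|y-y'|)$ with $\phi_Y(0)>\phi_Y(1)$ this is immediate. For
$\phi_Y(yy')$ with $\phi_Y(1)>\phi_Y(-1)$, the feature vectors of $1$ and $-1$ are distinct, and both
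lie at squared distance $4c_Y$ from that of $0$.

Write $\odot$ for the coordinatewise product and $\one_S\in\{0,1\}^p$ for the indicator of $S$. When
a single kernel $k_X$ on $\R^p$ is given, $\HSIC(X_S;Y)$ means $\HSIC(\one_S\odot X;Y)$, which agrees
with~\cite{LR24} for radial kernels. As in that paper, we also study the continuous relaxation
\begin{equation}\label{eqn:continuous}
  S_{*,\cont}=\supp(\beta_*),\qquad
  \beta_*\in\argmax_{\norm{\beta}_q\le r}\ \HSIC(\beta\odot X;Y),
\end{equation}
where $q\in[1,\infty]$ and $r\in(0,\infty)$. A maximizer exists by compactness.

For a response $Y\in\{0,1\}$ we write $\xi=2Y-1$, and we call $Y$ \emph{balanced} if $\E[\xi]=0$. A
set $S$ is \emph{$\varepsilon$-uninformative} if $|\E[\xi|X_S]|\le\varepsilon$ almost surely. For balanced
$Y$ this gives $\Var(\E[Y|X_S])\le\varepsilon^2\Var(Y)$, and every classifier based on $X_S$ errs with
probability at least $(1-\varepsilon)/2$. For a general response, $S$ is \emph{sufficient} if
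$Y\perp X\mid X_S$. The \emph{Markov boundary} is the smallest sufficient set, when there is one.

\subsection{Main Results}
\label{sec:main}

In our main theorem the law of the features and the selected set are prescribed in advance, and the
response is fixed before the kernels.

\begin{theorem}\label{thm:main}
Let $p\ge2$, let $X$ satisfy Assumption~\ref{ass:design}, let $\emptyset\ne A\subsetneq[p]$, and let
$\varepsilon\in(0,1)$. There is a Borel function $f:\R^p\to\{0,1\}$ such that $Y=f(X)$ is balanced and
has the following properties.
\begin{enumerate}
\item[(i)] Every proper subset of $[p]$, and in particular $A$, is $\varepsilon$-uninformative.
\item[(ii)] For all kernels $k_X,k_Y$ obeying Assumptions~\ref{ass:kX} and~\ref{ass:kY}, the unique
maximizer in~\eqref{eqn:discrete} is $S_*=A$.
\item[(iii)] For all such kernels, all $q\in[1,\infty]$ and all $r\in(0,\infty)$, every maximizer
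in~\eqref{eqn:continuous} has $S_{*,\cont}=A$.
\end{enumerate}
\end{theorem}

Theorem~\ref{thm:main} contains both theorems of~\cite{LR24}. Since $f$ does not depend on $k_X$,
nothing is gained by tuning the bandwidths, by mixing kernels, or by letting an oracle who knows
$f$ choose $k_X$ within Assumption~\ref{ass:kX}. If $\E\norm{X}_2<\infty$, the same $f$ also defeats
distance covariance (Remark~\ref{rem:dcov}). Neither $\varepsilon=0$ nor $A=\emptyset$ can be
allowed, because characteristic kernels always select features that are dependent with $Y$ when
$X$ is~\cite[Proposition 1]{LR24}. The function $f$ oscillates rapidly. Remark~\ref{rem:chirp} gives
a noisy variant with an explicit analytic regression function.

In Theorem~\ref{thm:main} every feature is relevant, so the selected features are at least not false
discoveries. The next result shows that the decision can be wrong on every coordinate.

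\begin{theorem}\label{thm:complement}
Let $p\ge2$, $\emptyset\ne A\subsetneq[p]$, $B=[p]\setminus A$ and $\varepsilon\in(0,1)$. There is a
distribution of $(X,Y)$ on $\R^p\times\{0,1\}$ with the following properties.
\begin{enumerate}
\item[(i)] $Y$ is a balanced function of $X_B$, and every $S\not\supseteq B$ is
$\varepsilon$-uninformative. In particular, the Markov boundary is $B$.
\item[(ii)] For every radial $k_X$, every $k_Y$ obeying Assumption~\ref{ass:kY}, and all $q$ and $r$, all
maximizers in~\eqref{eqn:discrete} and~\eqref{eqn:continuous} satisfy $S_*=S_{*,\cont}=A$.
\end{enumerate}
\end{theorem}

In practice the kernel often changes with the subset. Its bandwidth may be scaled with $|S|$ or set
by the median heuristic, and the score may be divided by $\HSIC(X_S;X_S)^{1/2}$. To cover all such
variants, define a \emph{kernel family} to be any collection $(k_S)_{S\subseteq[p]}$ with $k_S$
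admissible for $X_S$, and compute $\HSIC(X_S;Y)$ in~\eqref{eqn:discrete} with $k_S$. The empty set
scores zero. The kernels need not be translation invariant or related to one another. They may
depend on the law of $X$, but not on the response.

\begin{theorem}\label{thm:dichotomy}
Let $p\ge2$ and let $X$ satisfy Assumption~\ref{ass:design}. Every kernel family has exactly one of
the following properties.
\begin{enumerate}
\item[(a)] The full set $[p]$ is a maximizer in~\eqref{eqn:discrete} for every real response $Y$ and
every admissible $k_Y$.
\item[(b)] For every $\varepsilon\in(0,1)$ there is a balanced $Y=f(X)\in\{0,1\}$ such that, for every
$k_Y$ obeying Assumption~\ref{ass:kY}, all maximizers in~\eqref{eqn:discrete} are
$\varepsilon$-uninformative.
\end{enumerate}
If $\rho$ is continuous and positive on $\R^p$ and each $k_S$ with $S\neq\emptyset$ is radial, with
its own measure $\mu_S$, then (b) holds.
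\end{theorem}

Hence a criterion that ever strictly prefers a proper subset to $[p]$ can lose essentially all of the
signal. A family of type (a) can discard features only through ties, and it remains to ask whether the
ties can be the right ones. Suppose that $\{\rho>0\}$ is, up to a null set, a \emph{box}, meaning a
product of possibly unbounded intervals. By Fubini's theorem, a function that agrees almost surely
with a function of $X_S$ and with a function of $X_T$ then agrees with a function of $X_{S\cap T}$. So
every response has a Markov boundary. Call a kernel family \emph{exact} if, for every binary
response and every $k_Y$ obeying Assumption~\ref{ass:kY}, the Markov boundary is a maximizer
in~\eqref{eqn:discrete} and is contained in all other maximizers.

Let $P_S$ be the orthogonal projection $m\mapsto\E[m(X)|X_S]$ on $L^2(\rho)$. Call a subspace of
$L^2(\rho)$ \emph{stable} if it is finite-dimensional and every $P_S$ maps it into itself.

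\begin{theorem}\label{thm:exact}
Let $p\ge 2$, let $X$ satisfy Assumption~\ref{ass:design}, and let $\{\rho>0\}$ be a box up to a null
set. An exact kernel family exists if and only if the stable subspaces span a dense subspace of
$L^1(\rho)$. In that case the family can be chosen so that, for every real response and every bounded
continuous characteristic $k_Y$, the maximizers in~\eqref{eqn:discrete} are precisely the sufficient sets.
\end{theorem}

The criterion holds in two classical cases, but an arbitrarily small perturbation can destroy it.

\begin{proposition}\label{prop:examples}
In the setting of Theorem~\ref{thm:exact}, an exact family exists if the features are independent or
if $X$ is a nondegenerate Gaussian vector. No exact family exists if $p\ge3$, $0<|\delta|<1$ and
\[
  \rho(x)=2^{-p}(1+\delta x_1x_2x_3),\qquad x\in[-1,1]^p .
\]
\end{proposition}

\begin{proof}
For independent features and bounded functions $\varphi_1,\dots,\varphi_p$, the products
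$\prod_{j\in T}\varphi_j(x_j)$, $T\subseteq[p]$, span a stable subspace. For Gaussian $X$, the
polynomials of degree at most $n$ form a stable subspace. In both cases these subspaces have dense
span in $L^1(\rho)$.

For the last density, $\E[X_1|X_2,X_3]=\delta X_2X_3/3$ and $\E[X_2|X_1,X_3]=\delta X_1X_3/3$. So the
self-adjoint operator $J=P_{\{1,3\}}P_{\{2,3\}}P_{\{1,3\}}$ sends $x_1\varphi(x_3)$ to
$(\delta^2x_3^2/9)\,x_1\varphi(x_3)$. Each stable subspace is spanned by eigenfunctions of $J$. If
$Je=\lambda e$, then for every bounded $\varphi$,
\[
  0=\big\langle e,(J-\lambda)(x_1\varphi(x_3))\big\rangle
   =\E\big[e(X)X_1\,(\delta^2X_3^2/9-\lambda)\,\varphi(X_3)\big].
\]
Since $\delta^2X_3^2/9\ne\lambda$ almost surely, we get $\E[e(X)X_1|X_3]=0$. Thus the bounded nonzero
function $x_1$ is orthogonal to all stable subspaces, and their span is not dense in $L^1(\rho)$.
\end{proof}

\subsection{Connections to Prior Literature}
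\label{sec:literature}

HSIC maximization was proposed by Song et al.~\cite{SSG07,SSG12}. The closest predecessors of
Theorem~\ref{thm:main} are the two theorems of Liu and Ruan~\cite{LR24} and their earlier
\emph{masking} result~\cite[Proposition 2]{LR20}. The latter treats completely monotone
transformations of weighted $\ell_q$ distances, holds for all sufficiently large box constraints, and
extends to stationary points under an additional condition. In these results the distribution is
chosen after the kernel, the law of the features is part of the construction, and the conclusion is
that the selected set is insufficient. Theorem~\ref{thm:main} reverses the quantifiers, prescribes
the law of the features, and makes the loss total. In the positive direction, noise variables that
are independent of everything else are known to receive zero weight for broad classes of
kernels~\cite{LR20,MKB23}. Theorem~\ref{thm:complement} shows that this protection does not extend
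to variables that are redundant given the signal. Its binary coordinates are adapted
from~\cite{LR20,LR24}.

A second line of work designs kernels that make HSIC monotone in the feature set. Da
Veiga~\cite{DV21} obtained an ANOVA decomposition of HSIC for independent inputs, and the
independent case of Proposition~\ref{prop:examples} is essentially contained in it. Larsen and
Alexanderian~\cite[Theorem 3.7]{LA26} proved monotonicity for dependent inputs, using products of
augmented Gaussian kernels. Their families are of type (a) in Theorem~\ref{thm:dichotomy}, and
Theorem~\ref{thm:exact} says when a family of this type can also identify the Markov boundary. The
invariance of polynomial spaces under conditional expectations, used in the Gaussian case, is
classical; see~\cite{DKS08}.

Our constructions draw on several known ideas. Functional dependence can weakly approximate
independence~\cite{KS78}, a fact used in~\cite{BD24} to rule out weak continuity of certain
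dependence coefficients. This is the principle behind Theorem~\ref{thm:dichotomy}. It does not
suffice for Theorem~\ref{thm:main}, because the required accuracy depends on the kernel. Gutmann,
Kemperman, Reeds and Shepp~\cite{GKRS91} showed that a density with values in $[0,1]$ can be
replaced by an indicator function with the same marginals. Lemma~\ref{lem:purify} below is a version
for coordinate marginals that also controls the error at every frequency. Iterative constructions of
indicator functions with spectral constraints appear in harmonic analysis, for example
in~\cite{KP20}. Our building blocks use the Rudin--Shapiro polynomials~\cite{Ru59} and the
Thue--Morse product.

All our results concern a single maximization at the population level. They do not contradict the
guarantees for conditional dependence minimization~\cite{FBJ09} or for the iterative reweighting
scheme of~\cite{LR20}. We make no claim about studentized objectives such as the one optimized
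in~\cite{MKB23}.

\section{Proofs}
\label{sec:proofs}

Sections~\ref{sec:evaluation} and~\ref{sec:purify} provide the two tools that we need.
Sections~\ref{sec:proof-main} and~\ref{sec:proof-complement} prove Theorems~\ref{thm:main}
and~\ref{thm:complement}, and Section~\ref{sec:general} proves Theorems~\ref{thm:dichotomy}
and~\ref{thm:exact}. We write $\widehat g(\omega)=\int e^{i\omega\cdot x}g(x)\,dx$ and
$\sinc t=(\sin t)/t$, with $\sinc 0=1$.

\subsection{Evaluation of HSIC}
\label{sec:evaluation}

We begin with the standard spectral formula.

\begin{lemma}\label{lem:fourier}
Let $Y\in\{0,1\}$ be balanced and set $F(\omega)=\E[\xi e^{i\omega\cdot X}]$. Under
Assumptions~\ref{ass:kX} and~\ref{ass:kY}, for every $\beta\in\R^p$,
\begin{equation}\label{eqn:fourier}
  \HSIC(\beta\odot X;Y)=c_Y\int|F(\beta\odot\omega)|^2\,\Lambda(d\omega).
\end{equation}
\end{lemma}

\begin{proof}
Up to an additive constant, $\psi_l(Y)$ equals $\frac12(\psi_l(1)-\psi_l(0))\xi$, and
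$\frac14\sum_l(\psi_l(1)-\psi_l(0))^2=c_Y$. As $\E[\xi]=0$, equation~\eqref{eqn:HSIC} becomes
$\HSIC(Z;Y)=c_Y\E[k(Z,Z')\xi\xi']$. Take $Z=\beta\odot X$, insert the representation of $k_X$, and
apply Fubini's theorem.
\end{proof}

\begin{remark}\label{rem:dcov}
Squared distance covariance~\cite{SRB07} is a constant multiple of HSIC with the kernels
$\norm{z}_2+\norm{z'}_2-\norm{z-z'}_2$; see~\cite{SSGF13}. We have
$\norm{z}_2=\int(1-\cos(\omega\cdot z))\Lambda(d\omega)$ with
$\Lambda(d\omega)\propto\norm{\omega}_2^{-p-1}d\omega$. If $\E\norm{X}_2<\infty$, the same argument
gives~\eqref{eqn:fourier} with this $\Lambda$ and a finite integral. The proof of
Theorem~\ref{thm:main} then applies unchanged.
\end{remark}

\subsection{Removal of the label noise}
\label{sec:purify}

The next lemma replaces a noisy response by a deterministic one. Let $v(t)=\min(|t|,1/|t|)$, with
$v(0)=0$, so that $v\le1$. For integers $d,\nu\ge1$ define
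\[
  W_\nu(\omega)=\min(1,|\omega_d|)^{\nu}\prod_{j=1}^{d-1}v(\omega_j),\qquad\omega\in\R^d .
\]
This weight vanishes on every coordinate hyperplane and decays in all coordinates but the last.

\begin{lemma}[Noise removal]\label{lem:purify}
Let $X\in\R^d$ have an almost everywhere continuous Borel density $\rho$. Let $g_0$ be a real, almost
everywhere continuous Borel function with $|g_0|\le\rho$. For all $\nu\ge1$ and $\eta>0$ there is a
Borel function $\sigma:\R^d\to\{\pm1\}$ such that
\begin{equation}\label{eqn:purify}
  \big|\E[\sigma(X)e^{i\omega\cdot X}]-\widehat{g_0}(\omega)\big|\le\eta W_\nu(\omega)
  \qquad\text{for all }\omega\in\R^d .
\end{equation}
Moreover, $\E[\sigma(X)|X_S]=\E[(g_0/\rho)(X)|X_S]$ for every $S\subsetneq[d]$, including
$S=\emptyset$.
\end{lemma}

The proof fills the gap between $|g_0|$ and $\rho$ with sign patterns on dyadic cubes. A dyadic cube
of generation $N\ge0$ is a set $2^{-N}(z+[0,1)^d)$ with $z\in\mathbb Z^d$. The patterns come from the
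following lemma, which is proved in Appendix~\ref{sec:appendix}.

\begin{lemma}[Sign patterns]\label{lem:pattern}
For every dyadic cube $C$, every $\nu\ge1$ and every $\eta'>0$, there is a function $\chi_C$ that
takes values $\pm1$ on $C$, vanishes outside $C$, is constant on the dyadic cubes of some generation,
and satisfies $|\widehat{\chi_C}|\le\eta'W_\nu$. In particular, $\int\chi_C=0$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:purify}]
We construct integers $0=N_0<N_1<\cdots$ and functions $M_0=0,M_1,M_2,\dots$ such that $M_n$ is
constant on the cubes of generation $N_n$, and everywhere
\begin{equation}\label{eqn:induction}
  |g_0+M_n|\le\rho,\qquad |\widehat{M_n}|\le(1-2^{-n})\,\eta W_\nu .
\end{equation}
Given $M_n$, let $\mathcal C_n$ be the finite set of cubes of generation $N_n$ contained in
$[-n-1,n+1)^d$. For $C\in\mathcal C_n$ put
\[
  \alpha_C=\inf_{x\in C}\big(\rho(x)-|g_0(x)+M_n(x)|\big)\in[0,\infty).
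\]
Take $\chi_C$ from Lemma~\ref{lem:pattern} with
$\eta'=2^{-n-1}\eta/(1+\sum_{C\in\mathcal C_n}\alpha_C)$, and set
\[
  M_{n+1}=M_n+\sum_{C\in\mathcal C_n}\alpha_C\chi_C .
\]
Both bounds in~\eqref{eqn:induction} pass to $n+1$ by the triangle inequality. Choose $N_{n+1}>N_n$
so that $M_{n+1}$ is constant on the cubes of generation $N_{n+1}$.

The increment $M_{n+1}-M_n$ has integral zero over every cube of generation $N_n$. Hence, on each
cube of generation $0$ equipped with Lebesgue measure, $(M_n)$ is a martingale. It is dominated by
the integrable function $2\rho$. By the martingale convergence theorem and dominated convergence,
$M_n$ converges to a limit $M$ almost everywhere and in $L^1(\R^d)$. Therefore
$|\widehat M|\le\eta W_\nu$.

Next we show that $|g_0+M|=\rho$ almost everywhere. Let $x$ be a continuity point of $\rho$ and $g_0$
at which $M_n(x)\to M(x)$. For large $n$ it lies in a cube $C_n\in\mathcal C_n$, and
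$\alpha_{C_n}=|M_{n+1}(x)-M_n(x)|\to0$. Write $\osc_C$ for the supremum minus the infimum over $C$.
Since $M_n$ is constant on $C_n$ and the cubes $C_n$ shrink to $x$,
\[
  0\le\rho(x)-|g_0(x)+M_n(x)|\le\alpha_{C_n}+\osc_{C_n}\rho+\osc_{C_n}g_0\longrightarrow0 .
\]
So $g_0+M=\sigma\rho$ almost everywhere for a Borel function $\sigma$ with values $\pm1$,
and~\eqref{eqn:purify} follows.

Finally, let $S\subsetneq[d]$. Then $W_\nu(\omega)=0$ for all $\omega$ supported in $S$. By uniqueness
of Fourier transforms, the signed densities $\sigma\rho$ and $g_0$ have the same marginal on the
coordinates in $S$. This is the last assertion.
\end{proof}

\subsection{One response for all kernels}
\label{sec:proof-main}

We prove Theorem~\ref{thm:main} by comparing the integrands in~\eqref{eqn:fourier} frequency by
frequency, so that the measure $\Lambda$ plays no role. Let $B=[p]\setminus A$. After relabeling the
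coordinates we may assume $p\in B$.

\subsubsection{Definition of the response}

Let $u(z)=\sign(z)\max(1-|z|,0)$. Integration gives
\begin{equation}\label{eqn:u}
  \widehat u(t)=2i\int_0^1(1-z)\sin(tz)\,dz=2i\,\frac{t-\sin t}{t^2},\qquad\widehat u(0)=0 .
\end{equation}
Thus $|\widehat u(t)|$ is continuous and positive for $t\ne0$. It is asymptotic to $|t|/3$ at the
origin and to $2/|t|$ at infinity.

Choose a continuity point $x^\circ$ of $\rho$ with $\rho(x^\circ)>0$, and $s>0$ such that
$\rho\ge\rho(x^\circ)/2$ on $x^\circ+[-s,s]^p$. Define $g_0$ by
\[
  g_0(x^\circ+sz)=\frac{\varepsilon\rho(x^\circ)}{2}\prod_{j\in A}u(z_j)\prod_{j\in B}\one\{|z_j|\le1\},
  \qquad z\in\R^p .
\]
Then $g_0$ is almost everywhere continuous, $|g_0|\le\varepsilon\rho$, and for a constant $\gamma>0$,
\begin{equation}\label{eqn:seed}
  |\widehat{g_0}(\omega)|=\gamma\prod_{j\in A}|\widehat u(s\omega_j)|\prod_{j\in B}|\sinc(s\omega_j)| .
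\end{equation}
Setting the coordinates $\omega_B$ to zero increases this modulus by
\begin{equation}\label{eqn:gap}
  D(\omega):=|\widehat{g_0}(\one_A\odot\omega)|-|\widehat{g_0}(\omega)|
  =\gamma\prod_{j\in A}|\widehat u(s\omega_j)|\,\Big(1-\prod_{j\in B}|\sinc(s\omega_j)|\Big).
\end{equation}
There is $c>0$, depending on $s$, such that for all $t\in\R$,
\[
  |\widehat u(st)|\ge c\,v(t),\qquad 1-|\sinc(st)|\ge c\min(1,|t|)^2 .
\]
Indeed, $|\widehat u(st)|/v(t)$ and $(1-|\sinc(st)|)/\min(1,|t|)^2$ are continuous and positive for
$t\ne0$, with positive limits at $0$ and at infinity. The last factor in~\eqref{eqn:gap} is at least
$1-|\sinc(s\omega_p)|$. As $A\subseteq[p-1]$ and $v\le1$, we obtain
\[
  D\ge c_0W_2,\qquad\text{where } c_0=\gamma c^{|A|+1}.
\]
Apply Lemma~\ref{lem:purify} to $g_0$ with $d=p$, $\nu=2$ and $\eta=c_0/2$. Set $f=(1+\sigma)/2$ and
$Y=f(X)$, so that $\xi=\sigma(X)$. The function $F(\omega)=\E[\xi e^{i\omega\cdot X}]$ then satisfies
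\begin{equation}\label{eqn:error}
  |F-\widehat{g_0}|\le\tfrac12c_0W_2\le\tfrac12D .
\end{equation}

\subsubsection{Properties of $F$}

\begin{lemma}[Pointwise domination]\label{lem:domination}
Let $\omega\in\R^p$.
\begin{enumerate}
\item[(1)] If $A\not\subseteq\supp(\omega)$, then $F(\omega)=0$.
\item[(2)] If $\supp(\omega)=A$, then $F(\omega)\ne0$.
\item[(3)] $|F(\omega)|\le|F(\one_A\odot\omega)|$, and the inequality is strict if
$\supp(\omega)\supsetneq A$.
\end{enumerate}
\end{lemma}

\begin{proof}
By~\eqref{eqn:error}, $F=\widehat{g_0}$ at every point that has a zero coordinate. So (1) and (2)
follow from~\eqref{eqn:u} and~\eqref{eqn:seed}. Also
$F(\one_A\odot\omega)=\widehat{g_0}(\one_A\odot\omega)$, and hence
\[
  |F(\one_A\odot\omega)|-|F(\omega)|\ge D(\omega)-|F(\omega)-\widehat{g_0}(\omega)|\ge\tfrac12D(\omega).
\]
By~\eqref{eqn:gap}, $D(\omega)\ge0$, with strict inequality when $\supp(\omega)\supsetneq A$.
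\end{proof}

\subsubsection{Finalizing the argument}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The response is balanced because $\E[\xi]=F(0)=0$. Part (i) follows from the last assertion of
Lemma~\ref{lem:purify} and the bound $|g_0|\le\varepsilon\rho$.

Fix any $k_X$ and $k_Y$ obeying the assumptions, and write $H(\beta)=\HSIC(\beta\odot X;Y)$. We have
$\supp(\beta\odot\omega)\subseteq\supp(\beta)$ for all $\omega$, with equality on the set $\Omega$, which
has positive $\Lambda$-measure. Lemmas~\ref{lem:fourier} and~\ref{lem:domination} therefore give:
\begin{itemize}
\item $H(\beta)=0$ if $A\not\subseteq\supp(\beta)$;
\item $H(\beta)>0$ if $\supp(\beta)=A$;
\item $H(\beta)<H(\one_A\odot\beta)$ if $\supp(\beta)\supsetneq A$.
\end{itemize}
Each of the feasible sets $\{0,1\}^p$ and $\{\norm{\beta}_q\le r\}$ contains a vector with support $A$
and is closed under $\beta\mapsto\one_A\odot\beta$. So every maximizer of $H$ on either set has
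support $A$. This proves (ii) and (iii).
\end{proof}

\begin{remark}[An explicit noisy example]\label{rem:chirp}
Let $X\sim N(0,I_2)$, $\lambda>0$, $\theta=\frac12\arctan(2\lambda)$, and
\[
  \E[\xi|X]=\sin(X_1)\cos(\lambda X_2^2-\theta).
\]
With $\kappa=1+4\lambda^2$, Gaussian integration gives
\[
  F(\omega)=i\,e^{-(1+\omega_1^2)/2}\sinh(\omega_1)\cdot
  \kappa^{-1/4}e^{-\omega_2^2/(2\kappa)}\cos(\lambda\omega_2^2/\kappa).
\]
The conclusions of Lemma~\ref{lem:domination} hold with $A=\{1\}$, so every kernel obeying
Assumption~\ref{ass:kX} selects $X_1$ alone. The retained share of $\Var(\E[Y|X])$ is
$\kappa^{-1/2}/\E[\cos^2(\lambda X_2^2-\theta)]$, which is asymptotic to $1/\lambda$ as
$\lambda\to\infty$.
\end{remark}

\subsection{Selection of the redundant features}
\label{sec:proof-complement}

\begin{proof}[Proof of Theorem~\ref{thm:complement}]
Let $a=|A|$ and $X_B\sim N(0,I_{|B|})$. Apply Lemma~\ref{lem:purify} to $X_B$ with $g_0=0$, $\nu=a+1$,
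and a number $\eta$ to be chosen below in terms of $a$ and $\varepsilon$. Put $\xi=\sigma(X_B)$ and
$Y=(1+\xi)/2$. Then $F_B(\omega_B):=\E[\xi e^{i\omega_B\cdot X_B}]$ satisfies $|F_B|\le\eta W_{a+1}$.
Given $X_B$, draw $X_A\in\{\pm1\}^A$ with probabilities
\[
  \mathbb P(X_A=x\mid X_B)=2^{-a}\Big(1+\varepsilon\,\xi\prod_{j\in A}x_j\Big).
\]

\emph{Part (i).} Let $l\in B$. By Lemma~\ref{lem:purify}, $\E[\xi|X_{B\setminus\{l\}}]=0$. So $Y$ is
balanced, and Bayes' rule gives $\E[\xi|X_{[p]\setminus\{l\}}]=\varepsilon\prod_{j\in A}X_j$. By the
tower property, every set that omits $l$ is $\varepsilon$-uninformative.

\emph{Part (ii).} Conditioning on $X_B$ gives
\[
  F(\omega)=F_B(\omega_B)\prod_{j\in A}\cos\omega_j
  +\varepsilon\,i^a e^{-\norm{\omega_B}_2^2/2}\prod_{j\in A}\sin\omega_j .
\]
For $t\in[0,\infty)^p$, let $\zeta$ have independent coordinates $\zeta_j\sim N(0,2t_j)$, and put
$G(t)=\E|F(\zeta)|^2$. For the radial kernel~\eqref{eqn:radial}, Lemma~\ref{lem:fourier} reads
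\begin{equation}\label{eqn:mixture}
  H(\beta):=\HSIC(\beta\odot X;Y)=c_Y\int G(s\beta_1^2,\dots,s\beta_p^2)\,\mu(ds).
\end{equation}
The cross term in $|F(\zeta)|^2$ is odd in $\zeta_j$ for each $j\in A$, so it has mean zero. With the
increasing function $b(\tau)=(1-e^{-4\tau})/2$ we have $\E[\sin^2\zeta_j]=b(t_j)$, and therefore
\begin{equation}\label{eqn:G}
  G(t)=\E|F_B(\zeta_B)|^2\prod_{j\in A}(1-b(t_j))
  +\varepsilon^2\prod_{j\in A}b(t_j)\prod_{j\in B}(1+4t_j)^{-1/2}.
\end{equation}
In particular, $G(t)=\varepsilon^2\prod_{j\in A}b(t_j)$ when $t_B=0$.

Suppose now that $\tau:=\max_{j\in B}t_j>0$. There are constants $C_a,c_a>0$, depending only on $a$,
such that
\[
  \E|F_B(\zeta_B)|^2\le C_a\eta^2\min(1,\tau)^{a+1},\qquad
  b(\tau/a^2)^a\big(1-(1+4\tau)^{-1/2}\big)\ge c_a\min(1,\tau)^{a+1}.
\]
The first bound follows from $|F_B|\le\eta W_{a+1}$ and the Gaussian moment of order $2(a+1)$. The
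second holds because each of the $a+1$ factors on its left is at least a constant times
$\min(1,\tau)$. Fix $\eta$ with $C_a\eta^2<c_a\varepsilon^2$. Define $t_j'=\max(t_j,\tau/a^2)$ for
$j\in A$, and $t'_B=0$. Then~\eqref{eqn:G} yields
\begin{equation}\label{eqn:improve}
  G(t)<\varepsilon^2\prod_{j\in A}b(t_j')\,\Big[\big(1-(1+4\tau)^{-1/2}\big)+(1+4\tau)^{-1/2}\Big]=G(t').
\end{equation}

Given $\beta$ with $\beta_B\ne0$, set $\beta_j'=\max(|\beta_j|,\norm{\beta_B}_\infty/a)$ for $j\in A$,
and $\beta'_B=0$. Applying~\eqref{eqn:improve} for each $s>0$ in~\eqref{eqn:mixture} shows that
$H(\beta)<H(\beta')$. We have $\norm{\beta'}_\infty\le\norm{\beta}_\infty$, and for finite $q$,
\[
  \norm{\beta'}_q^q\le\norm{\beta_A}_q^q+a^{1-q}\norm{\beta_B}_\infty^q\le\norm{\beta}_q^q .
\]
So every maximizer in~\eqref{eqn:continuous} vanishes on $B$. If $\beta=\one_S$ with
$S\cap B\neq\emptyset$, then $\beta'\le\one_A$ coordinatewise, and
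$H(\one_S)<H(\beta')\le H(\one_A)$ because $b$ is increasing. So every maximizer
in~\eqref{eqn:discrete} avoids $B$ as well. Finally, when $\beta_B=0$, the value $H(\beta)$ is positive
if $\supp(\beta)=A$ and zero otherwise.
\end{proof}

\subsection{General kernel families}
\label{sec:general}

Fix a kernel family, with expansions $k_S=\sum_i\varphi_{S,i}\otimes\varphi_{S,i}$. For
$m\in L^2(\rho)$ define
\[
  Q_S(m)=\sum_i\Cov\big(\varphi_{S,i}(X_S),m(X)\big)^2=\langle m,K_Sm\rangle .
\]
Since $\sum_i\Var(\varphi_{S,i}(X_S))<\infty$, the positive semidefinite operator $K_S$ is of trace
class, hence compact. It annihilates constants and satisfies $K_S=P_SK_SP_S$. Write $Q=Q_{[p]}$ and
$K=K_{[p]}$. By~\eqref{eqn:HSIC},
\begin{equation}\label{eqn:decomposition}
  \HSIC(X_S;Y)=\sum_lQ_S(m_l),\qquad m_l(X)=\E[\psi_l(Y)|X].
\end{equation}
For a binary response this equals $c_YQ_S(\E[\xi|X])$. Both proofs revolve around the condition
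\begin{equation}\label{eqn:monotone}
  Q_S(m)\le Q(m)\qquad\text{for all }S\subseteq[p]\text{ and }m\in L^2(\rho).
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:dichotomy}]
Properties (a) and (b) exclude each other, since $[p]$ is not $\varepsilon$-uninformative when
$Y=f(X)$. If~\eqref{eqn:monotone} holds, then (a) follows from~\eqref{eqn:decomposition}.

Suppose instead that $Q_S(m)>Q(m)$ for some $S$ and $m$. Both forms are continuous on $L^2(\rho)$,
so we may take $m$ bounded and continuous. After centering and rescaling, we may also assume
$\E[m(X)]=0$ and $|m|\le\varepsilon$. Let $\sigma_n$ be given by Lemma~\ref{lem:purify} with
$g_0=m\rho$, $\nu=1$ and $\eta=1/n$. Then $\E[(\sigma_n-m)(X)e^{i\omega\cdot X}]\to0$ for every
$\omega$. Trigonometric polynomials are dense in $L^2(\rho)$ and the sequence $(\sigma_n)$ is bounded,
so $\sigma_n\to m$ weakly. By compactness of $K_S$ and $K$, we get $Q_S(\sigma_n)>Q(\sigma_n)$ for
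large $n$. For such $n$ let $Y=(1+\sigma_n(X))/2$. Then $[p]$ is not a maximizer. By
Lemma~\ref{lem:purify}, $Y$ is balanced and every proper subset is $\varepsilon$-uninformative. So (b)
holds.

For the last assertion it suffices to violate~\eqref{eqn:monotone}. With $u$ as in~\eqref{eqn:u}, let
\[
  m_R(x)=\frac{u(x_1)}{\rho(x)}\prod_{j=2}^p\frac{\one\{|x_j|\le R\}}{2R}.
\]
This function has mean zero, and it is bounded because $\rho$ is continuous and positive. Let
$\Lambda_S$ be the spectral measure of $k_S$. As in Lemma~\ref{lem:fourier},
\[
  Q_{\{1\}}(m_R)=\int|\widehat u(t)|^2\Lambda_{\{1\}}(dt),\qquad
  Q(m_R)=\int|\widehat u(\omega_1)|^2\prod_{j=2}^p\sinc^2(R\omega_j)\,\Lambda_{[p]}(d\omega).
\]
The first quantity is positive and does not depend on $R$. The measure $\Lambda_{[p]}$ is absolutely
continuous apart from a possible atom at $0$, where the integrand vanishes. So the second quantity
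tends to $0$ as $R\to\infty$, by dominated convergence.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
\emph{Necessity.} Take an exact family. For binary responses all its maximizers are sufficient, so it
does not have property (b). By the previous proof, \eqref{eqn:monotone} holds, that is, $K-K_S$ is
positive semidefinite for every $S$.

After rescaling, every bounded $m$ is the regression function $\E[\xi|X]$ of a binary response, whose
Markov boundary is the smallest $T$ with $P_Tm=m$. Fix $S$ and a bounded $m$ with $P_Sm=m$. Let
$h(x)=\prod_{j\in S}\arctan x_j$. Because $\{\rho>0\}$ is a box, $P_Th\ne h$ for all $T\subsetneq S$.
Hence, for each such $T$, the identity $P_T(m+th)=m+th$ holds for at most one $t\in\R$. For all but
finitely many $t$, the Markov boundary associated with $m+th$ is therefore $S$. For these $t$,
exactness and~\eqref{eqn:monotone} give $Q_S(m+th)=Q(m+th)$. Letting $t\to0$ and using the density of
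bounded functions, we see that the quadratic form of $K-K_S$ vanishes on the range of $P_S$.

As $K-K_S$ is positive semidefinite, this implies $(K-K_S)P_S=0$, that is, $KP_S=K_S$. Taking adjoints
gives $P_SK=KP_S$. Thus every eigenspace of $K$ is invariant under all $P_S$. Since $K$ is compact,
the eigenspaces with nonzero eigenvalues are stable. So is the space of constants.

Let a bounded $m$ be orthogonal to all stable subspaces. Then $\E[m(X)]=0$ and $Q(m)=0$.
By~\eqref{eqn:monotone} all subsets score zero for the associated response, so $\emptyset$ is a
maximizer. By exactness the Markov boundary is empty. Thus $m$ is constant, and hence $m=0$. The
Hahn--Banach theorem now shows that the stable subspaces have dense span in $L^1(\rho)$.

\emph{Sufficiency.} As $L^2(\rho)$ is separable, countably many stable subspaces have the same closed
span in $L^2(\rho)$ as all of them. Finite sums of stable subspaces are stable. Since the $P_S$ are
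self-adjoint, the orthogonal complement of one stable subspace inside another is stable too.
Orthogonalizing, we obtain mutually orthogonal stable subspaces $V_1,V_2,\dots$ whose span is dense
in $L^1(\rho)$. The orthogonal projection $\Pi_n$ onto $V_n$ commutes with every $P_S$, and $\Pi_nP_S$
is the orthogonal projection onto $P_SV_n$.

Choose $w_n>0$ with $\sum_nw_n\dim V_n<\infty$. Let $(e_{S,n,i})_i$ be an orthonormal basis of
$P_SV_n$, represented by Borel functions of $x_S$. Set all these functions to zero on the null set
where $\sum_{n,i}w_ne_{S,n,i}^2=\infty$. Then
\[
  k_S=\sum_{n,i}w_n\,e_{S,n,i}\otimes e_{S,n,i}
\]
is admissible. For $m$ of mean zero we have $Q_S(m)=\sum_nw_n\norm{\Pi_nP_Sm}^2$, so by
Pythagoras' theorem
\[
  Q(m)-Q_S(m)=\sum_nw_n\norm{\Pi_n(m-P_Sm)}^2\ge0 .
\]
Neither side changes when a constant is added to $m$, so this holds for all $m$. For bounded $m$,
density in $L^1(\rho)$ shows that the right side vanishes exactly when $m=P_Sm$.

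By~\eqref{eqn:decomposition}, if $k_Y$ is bounded on the values of $Y$, then $S$ is a maximizer if and
only if $\E[\psi_l(Y)|X]=\E[\psi_l(Y)|X_S]$ almost surely for all $l$. This says that the conditional laws
of $Y$ given $X$ and given $X_S$ almost surely have the same kernel mean embedding. It is equivalent
to the sufficiency of $S$ if $k_Y$ is characteristic, and also if $Y$ is binary and $c_Y>0$.
\end{proof}

\appendix
\section{Proof of Lemma~\ref{lem:pattern}}
\label{sec:appendix}

We use the Haar function in the first $d-1$ coordinates and a spectrally flat sign pattern in the
last one. The Haar function $h=\one_{[0,1/2)}-\one_{[1/2,1)}$ satisfies $\widehat h(0)=0$ and, for
$t\ne0$,
\begin{equation}\label{eqn:haar}
  |\widehat h(t)|=\frac{|e^{it/2}-1|^2}{|t|}\le\min\Big(\frac{|t|}4,\frac4{|t|}\Big)\le4v(t).
\end{equation}

The Rudin--Shapiro polynomials are defined by $R_0=T_0=1$ and
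\[
  R_{n+1}(z)=R_n(z)+z^{2^n}T_n(z),\qquad T_{n+1}(z)=R_n(z)-z^{2^n}T_n(z).
\]
Put $N=2^n$. By induction, $R_n$ has degree $N-1$ and all its coefficients are $\pm1$. By the
parallelogram law, $|R_n|^2+|T_n|^2=2N$ on the unit circle. With $L=2^\nu N$, the polynomial
\[
  R_n(z)\prod_{l=0}^{\nu-1}\big(1-z^{2^lN}\big)=\sum_{j=0}^{L-1}s_jz^j
\]
also has all coefficients $s_j\in\{\pm1\}$, by uniqueness of binary expansions. Let
$w=\sum_js_j\one_{[j/L,(j+1)/L)}$. Then
\[
  \widehat w(t)=R_n(e^{it/L})\prod_{l=0}^{\nu-1}\big(1-e^{it2^{l-\nu}}\big)\int_0^{1/L}e^{itx}\,dx .
\]
Each factor in the product has modulus at most $2\min(1,|t|)$, so
\begin{equation}\label{eqn:flat}
  |\widehat w(t)|\le\frac{\sqrt{2N}\,2^\nu}{L}\min(1,|t|)^\nu=\sqrt{2/N}\,\min(1,|t|)^\nu .
\end{equation}

Write the cube as $C=y+\ell\,[0,1)^d$, where $\ell\le1$, and define
\[
  \chi_C(y+\ell z)=w(z_d)\prod_{j=1}^{d-1}h(z_j),\qquad z\in\R^d .
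\]
This function takes values $\pm1$ on $C$, vanishes elsewhere, and is constant on dyadic cubes of side
$\ell/L$. For $\ell\le1$ we have $\ell\,v(\ell t)\le v(t)$ and
$\ell\min(1,\ell|t|)^\nu\le\min(1,|t|)^\nu$. Together with~\eqref{eqn:haar} and~\eqref{eqn:flat}, this
gives
\[
  |\widehat{\chi_C}(\omega)|=\ell\,|\widehat w(\ell\omega_d)|\prod_{j=1}^{d-1}\ell\,|\widehat h(\ell\omega_j)|
  \le4^{d-1}\sqrt{2/N}\;W_\nu(\omega).
\]
It remains to take $n$ so large that $4^{d-1}\sqrt{2/N}\le\eta'$. \qed

\end{document}
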